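# On the best possible accuracy of a Gibbs sampler based approximation to the neutral diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Ruggiero and Walker attached Dirichlet weights to an $n$-particle Pólya urn Gibbs sampler and obtained the neutral diffusion as a weak limit on a compact space. We determine how far this theorem can be strengthened in the stationary case, for a nonatomic base measure $P_0$ on a Polish space. The two processes can be coupled to within order $\sqrt{\log n/n}$ in total variation norm, uniformly on bounded time intervals. No coupling achieves a smaller order, even for one nondegenerate bounded test function. This holds for every dynamics of the weights that is independent of the particles. We then consider unbounded functions $g$ whose Dirichlet mean exists. When only the particle weights are redrawn at every step, the mean of $g$ converges to a continuous process if and only if $g$ is $P_0$-integrable and $u\log u\,P_0(|g|>u)\to0$. We also give exact tail conditions for polynomial rates, and a slower redrawing rule under which integrability alone gives convergence.

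**Keywords and phrases:** Dirichlet process, Gibbs sampler, Fleming–Viot process, strong approximation, lower bound, linear functional.

**Contents**

1. Introduction
2. The optimal rate of pathwise approximation
3. Unbounded linear functionals

Appendix: Background on the diffusion and the lookdown coupling

## 1. Introduction

Measure-valued diffusions are a standard way of making a nonparametric prior depend on time, and they are usually reached through finite particle systems. The basic example is the neutral diffusion, or Fleming–Viot process, whose equilibrium is the Dirichlet process of Ferguson [13]. A weak limit theorem for such a particle system leaves open how close the trajectories can be brought, and which of their statistics converge. We answer both questions for a construction based on the Gibbs sampler.

Let $(E,d)$ be a complete separable metric space, $P_0$ a nonatomic probability measure on $E$, and $\theta>0$. Write $\mathscr D(\cdot|\theta P_0)$ for the law of the Dirichlet process and $\mathcal M_n$ for the law of a sample of size $n$ from it, which is generated by the urn of Blackwell and MacQueen [1]. The random scan Gibbs sampler $X(k)=(X_1(k),\dots,X_n(k))$ selects a site $i$ uniformly at each step and redraws its value from

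$$\frac{\theta P_0+\sum_{j\ne i}\delta_{X_j}}{\theta+n-1}.\tag{1.1}$$

We always take $X(0)\sim\mathcal M_n$. Favaro, Ruggiero and Walker [11] considered the random measures

$$Q_k=\alpha_kZ_k+(1-\alpha_k)H_k,\qquad Z_k=\sum_{i=1}^nW_i(k)\delta_{X_i(k)},\tag{1.2}$$

where for each $k$

$$(\alpha_k,W(k),H_k)\sim \mathrm{Beta}(n,\theta)\otimes\mathrm{Dirichlet}(1,\dots,1)\otimes\mathscr D(\cdot|\theta P_0).\tag{1.3}$$

By their Theorem 2.2, $Q_k$ given $X(k)$ has the posterior law $\mathscr D(\cdot|\theta P_0+\sum_i\delta_{X_i(k)})$. Thus $Q_k$ is exactly a Dirichlet process for every $n$ and $k$. Let $N$ be an independent Poisson process of rate $\lambda_n=n(\theta+n-1)/2$, and put

$$S^n_t=Q_{N(t)}.$$

Their Theorem 2.3, in the continuous-time form used in its proof, says that for compact $E$ the process $S^n$ converges in distribution to the neutral diffusion $S$.

Condition (1.3) does not prescribe how the triples depend on each other. We call a *weight scheme* any choice, for each $n$, of a sequence of triples that satisfies (1.3) and is independent of $(X,N)$. Three schemes will be singled out.

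- **Scheme I.** $W$ is redrawn independently at every step, while $(\alpha,H)$ is drawn once. This is the dynamics in the proof of [11, Theorem 2.3].
- **Scheme II.** The whole triple is redrawn independently at every step.
- **Scheme III.** The whole triple is redrawn independently at the steps that are multiples of $n$.

Several quantitative results are known for unweighted population models. Ethier and Norman [9] bound the error of the Wright–Fisher approximation at a fixed time, and Gan and Ross [14] bound the distance of stationary laws from the Dirichlet process. Kasprzak [15] treats smooth path functionals of the two-type Moran model. The lookdown construction of Donnelly and Kurtz [5, 6] couples the Moran model with $S$ and gives locally uniform convergence for each bounded test function. Our upper bounds use their coupling, and their idea of combining exponential inequalities with a time grid. We know of no earlier rate for (1.2), nor of a lower bound valid for all couplings.

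Our first result is that, for every weight scheme, the best coupling error has exact order

$$r_n=\sqrt{\frac{\log n}{n}}.$$

The upper bound (Theorem 2.3) holds in total variation norm, and the lower bound (Theorem 2.5) already holds for a single bounded test function that is not $P_0$-a.s. constant. One might hope to gain accuracy by freezing the weights or letting them move slowly. This fails because, whatever the weights do, a linear statistic of (1.2) has $(3-e^{-2})/2$ times the conditional variance of the diffusion over $n$ steps.

Our second result concerns means. Feigin and Tweedie [12] proved that $g$ is almost surely integrable under a Dirichlet process if and only if $\int\log(1+|g|)\,dP_0<\infty$. Under that condition, put $\bar F(u)=P_0(|g|>u)$. We show that $\int g\,dS^n_t$ converges in distribution to a continuous process exactly in the following cases.

| Scheme | Necessary and sufficient condition |
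|---|---|
| I | $g\in L^1(P_0)$ and $u\log u\,\bar F(u)\to0$ |
| II | $u^2\bar F(u)\to0$ |
| III | $g\in L^1(P_0)$ |

The condition for Scheme II is sufficient for every weight scheme, and the condition for Scheme III is necessary for every weight scheme. These two schemes are therefore the extreme cases. For path properties of the diffusion itself, and for unbounded functions in this setting, see Shiga [18], Overbeck, Röckner and Schmuland [16] and Ethier and Shiga [10]. We claim no novelty for the elementary facts about $\int g\,dS_t$ used below.

Section 2 establishes the optimal order of approximation, though not the optimal constant. Section 3 treats unbounded functions, including polynomial rates and Wasserstein distances. The results that we quote about the diffusion are stated in the Appendix.

## 2. The optimal rate of pathwise approximation

Write $\mu(f)=\int f\,d\mu$, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $L_k=n^{-1}\sum_i\delta_{X_i(k)}$. The diffusion $S$ is always stationary. A *coupling* is a joint realization of $S$ with $(X,N)$ and the weight scheme; any joint realization of $S$ and $S^n$ extends to one. In the *lookdown coupling* of the Appendix, the scheme is independent of $(X,N,S)$, and for each $t$ the coordinates of $X(N(t))$ are, given $S_t$, independent with law $S_t$.

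An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$, uniformly in any index involved. Polynomially many such events hold simultaneously w.o.p. Fix $T>0$ and put $k_n=\lceil(T+1)n^2\rceil$, so that $N(T+1)\le k_n$ w.o.p.

Multiplying $W(k)$ by an independent Gamma$(n)$ variable, we can write $W_i(k)=\xi_i/\sum_j\xi_j$ with independent standard exponentials $\xi_i$. Then w.o.p.

$$\Big|\sum_i\xi_i-n\Big|\le n^{2/3},\qquad \max_i\xi_i\le\log^2n,\qquad n(1-\alpha_k)\le\log^2n.\tag{2.1}$$

Bernstein's inequality [2, Section 2.4] gives, for real $c_i$ and $x>0$,

$$\mathbb P\Big(\Big|\sum_ic_i(\xi_i-1)\Big|>\sqrt{2x\textstyle\sum_ic_i^2}+x\max_i|c_i|\Big)\le2e^{-x}.\tag{2.2}$$

Taking $c_i=f(X_i(k))-L_k(f)$ shows that, for bounded measurable $f$,

$$\max_{k\le k_n}|Q_k(f)-L_k(f)|\to0\quad\text{in probability}.\tag{2.3}$$

We begin with an estimate at one time. Let $\pi_n$ be the law of a pair $(P,P')$ of conditionally independent draws from the posterior given $X\sim\mathcal M_n$.

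**Lemma 2.1.** *For every $a>0$, $\pi_n(\|P-P'\|>\sqrt a\,r_n)\le n^{-a+o(1)}$.*

*Proof.* Represent $P,P'$ by (1.2) with independent triples. By (2.1), replacing them by the corresponding $Z,Z'$ costs $o(r_n)$ w.o.p. Let $L$ be the empirical measure of $X$ and $K$ its number of distinct values. Since $K$ is a sum of independent Bernoulli variables, $\mathbb E2^K\le e^{\mathbb EK}=O(n^\theta)$. Hence $2^K\le n^C$, with $C=a+\theta$, outside an event of probability $O(n^{-a})$.

Let $B$ consist of the $J=\lceil\log n/\sqrt{\log\log n}\rceil$ most frequent values, or of all values if $K<J$. Fix $\delta\in(0,1)$. We claim that $L(B^c)\le\delta$ w.o.p. Each value outside $B$ has frequency at most $1/J$. So, if $L(B^c)>\delta$, then $m=\lfloor\delta J/2\rfloor$ coordinates chosen without replacement have distinct values with conditional probability at least $(\delta/2)^m$. Unconditionally, this has probability at most $\theta^{m-1}/(m-1)!$. The claim follows because $m\log m/\log n\to\infty$.

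For a set $A$ of observed values put $c_i=1_A(X_i)-L(A)$ and $U_A=\sum_ic_i(\xi_i-1)$, and define $U'_A$ likewise. Then

$$Z(A)-L(A)=\frac{U_A}{\sum_i\xi_i},\qquad\sum_ic_i^2=nL(A)(1-L(A)).$$

Apply (2.2) with $x=(C+a)\log n$ to all $2^K$ sets. Outside an event of probability $O(n^{-a})$ we obtain, uniformly in $A$,

$$Z(A)-Z'(A)=\frac{U_A-U'_A}{n}+o(r_n),$$

and, uniformly in $A\subset B^c$,

$$|Z(A)-Z'(A)|\le\big(2\sqrt{2(C+a)\delta}+o(1)\big)r_n.$$

Now let $0<b<a$. The squared coefficients of $U_A-U'_A$ sum to at most $n/2$. By (2.2), outside an event of probability $2^{J+1}n^{-b}=n^{-b+o(1)}$, all $A\subset B$ satisfy $|U_A-U'_A|/n\le(\sqrt b+o(1))r_n$. Choose $\delta$ so that $\sqrt b+2\sqrt{2(C+a)\delta}<\sqrt a$. The probability in the statement is then at most $n^{-b+o(1)}$, and $b<a$ was arbitrary. □

Shiga [18] showed that $S$ is continuous in total variation. We need a modulus of continuity.

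**Lemma 2.2.** *Almost surely, $S$ is locally Hölder continuous of order $3/10$ for $\|\cdot\|$.*

*Proof.* By (A.2), $(S_0,S_t)$ has law $\sum_m\mathbb P(D_t=m)\pi_m$, where $D$ is the death process with rates $\lambda_j$ started from infinity. Its hitting time $T_m$ of $m$ satisfies, for each integer $l\ge1$,

$$\mathbb P(D_t\le m)\le e\,\mathbb Ee^{-T_m/t}=e\prod_{j>m}\Big(1+\frac1{t\lambda_j}\Big)^{-1}\le C_l\,(t(m+1))^l.$$

For the last step, keep the first $l(m+1)$ factors, in which $\lambda_j=O((m+1)^2)$, and use $(1+y)^{m+1}\ge(m+1)y$. Thus every negative moment of $t(1+D_t)$ is bounded uniformly in $t$.

Lemma 2.1 gives $\int\|P-P'\|^{60}d\pi_m\le C(m+1)^{-20}$, and therefore $\mathbb E\|S_t-S_0\|^{60}\le C't^{20}$. Kolmogorov's chaining argument gives the assertion on dyadic times, since $3/10<19/60$. It extends to all times because $S$ is weakly continuous and $\|\cdot\|$ is weakly lower semicontinuous. □

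**Theorem 2.3.** *For every weight scheme and every $c>\sqrt2$, the lookdown coupling satisfies*

$$\mathbb P\Big(\sup_{t\le T}\|S^n_t-S_t\|\le c\,r_n\Big)\to1.$$

*Proof.* Let $t_j=j/n^2$. For $t_j\le T$ and $0\le l\le\log^2n$, form $Q_{j,l}$ as in (1.2) from the particles $X(N(t_j))$ and the triple with index $N(t_j)+l$. Given $(X,N,S)$, this triple has law (1.3). By conjugacy, $(S_{t_j},Q_{j,l})$ therefore has law $\pi_n$. Fix $2<a<c^2$. By Lemma 2.1, with probability tending to one, $\|Q_{j,l}-S_{t_j}\|\le\sqrt a\,r_n$ for all $j$ and $l$.

W.o.p., $N$ has at most $\log^2n$ jumps in each $[t_j,t_{j+1}]$. For $t$ in this interval take $l=N(t)-N(t_j)$. Then $S^n_t$ and $Q_{j,l}$ use the same triple and differ in at most $l$ particles, so $\|S^n_t-Q_{j,l}\|\le2n^{-1}\log^4n$ by (2.1). Finally, Lemma 2.2 gives $\|S_t-S_{t_j}\|=O_P(n^{-3/5})$ uniformly. Both errors are negligible compared with $r_n$. □

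The lower bound compares the largest increments of the two processes over short windows, a classical device in strong approximation (see Csörgő and Révész [3]). It uses the following martingale form of Kolmogorov's lower exponential bound.

**Lemma 2.4.** *Let $b_n,\varepsilon_n>0$ satisfy $b_n^2\log n\to0$ and $\varepsilon_n\to0$. For each $n$, let $M$ be the terminal value of a finite martingale that starts at zero and has increments bounded by $b_n$. Suppose that the sum $V$ of its conditional variances satisfies $\mathbb P(|V-1|>\varepsilon_n)\le1/n$. Then, for $0<a<1$,*

$$\mathbb P\big(M>\sqrt{2a\log n}\big)\ge n^{-a-o(1)},$$

*uniformly over such martingales.*

*Proof.* Stop the martingale just before its accumulated conditional variance would exceed $1+\varepsilon_n$. Then append independent symmetric steps $\pm b_n$ for as long as that variance is below $1-\varepsilon_n$. The new terminal value $\tilde M$ equals $M$ outside an event of probability $1/n$, and its total conditional variance is surely $1+o(1)$.

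For fixed real $y$ and $u=y\sqrt{\log n}$, each increment $Y$ satisfies

$$\log\mathbb E[e^{uY}\mid\text{past}]=\tfrac12u^2\,\mathbb E[Y^2\mid\text{past}]\,(1+O(|u|b_n)).$$

The exponential martingale then gives $\log\mathbb Ee^{u\tilde M}=(y^2/2+o(1))\log n$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $\tilde M/\sqrt{\log n}$ obeys a large deviation principle with speed $\log n$ and rate $x^2/2$. Hence $\mathbb P(\tilde M>\sqrt{2a\log n})=n^{-a+o(1)}$, from which we subtract $1/n$. Uniformity follows because the sequence of martingales was arbitrary. □

**Theorem 2.5.** *Let $g$ be bounded, measurable and not $P_0$-a.s. constant. Put $\sigma(\mu)^2=\mu(g^2)-\mu(g)^2$ and $\sigma_T=\max_{t\le T}\sigma(S_t)$, which is almost surely positive. For every weight scheme, every sequence of couplings, and every*

$$0<c<\sqrt{\frac{3-e^{-2}}2}-1=0.196\ldots,$$

*we have*

$$\mathbb P\Big(\sup_{t\le T}|S^n_t(g)-S_t(g)|>c\,\sigma_T\,r_n\Big)\to1.$$

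*Proof.* We may assume $P_0(g)=0$ and $|g|\le1$. Let $F_n$ be the complement of the event in the statement. Put $v=3-e^{-2}$ and $s_k=\sigma(L_k)$.

*Step 1: on $F_n$ the two variance processes agree.* By Theorem 2.3 and (2.3), $(S^n_t(g),s_{N(t)})_{t\le T}$ converges in distribution to $(S_t(g),\sigma(S_t))_{t\le T}$. Under the given couplings the two pairs are therefore jointly tight. Every limit point $(y,s,y',s')$ is continuous, and both $(y,s)$ and $(y',s')$ have the law of $(S(g),\sigma(S))$.

By (A.1), $\int_0^ts^2$ is the quadratic variation of $y$, and likewise for the second pair. Hence $s=s'$ almost surely on $\{y=y'\}$. The portmanteau theorem gives, for every $\eta>0$,

$$\mathbb P\Big(F_n,\ \sup_{t\le T}|s_{N(t)}-\sigma(S_t)|\ge\eta\Big)\to0.\tag{2.4}$$

*Step 2: the conditional variance over $n$ steps.* Let $\mathcal F_k$ be generated by the entire weight scheme and $X(0),\dots,X(k)$. Write $x_i(k)=g(X_i(k))$ and $\bar x(k)=L_k(g)$. By (1.1), one step multiplies $\bar x$ in conditional expectation by $\rho_0$, and $x_i-\bar x$ by $\rho_1$, where

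$$\rho_0=1-\frac{\theta}{2\lambda_n},\qquad\rho_1=1-\frac1n-\frac1{2\lambda_n}.$$

Fix $k$ and put $\zeta_i=nW_i(k+n)-1$. Since $\sum_i\zeta_i=0$, for $0\le l\le n$ we have

$$M_l:=\mathbb E[Z_{k+n}(g)\mid\mathcal F_{k+l}]=\frac1n\sum_ia_{i,l}\,x_i(k+l),\qquad a_{i,l}=\rho_0^{n-l}+\rho_1^{n-l}\zeta_i.$$

The increment $M_l-M_{l-1}$ equals $\Delta_l-\mathbb E[\Delta_l\mid\mathcal F_{k+l-1}]$, where

$$\Delta_l=\frac1n\sum_ia_{i,l}\big(x_i(k+l)-x_i(k+l-1)\big).$$

At most one term of this sum is nonzero. W.o.p. $\max_i|\zeta_i|\le2\log^2n$, and then the increments are $O(n^{-1}\log^2n)$. The law (1.1) is within $O(1/n)$ of the current empirical measure in total variation. Evaluating $x_i,\bar x$ at step $k+l-1$, we get on the same event

$$n\,\mathbb E[\Delta_l\mid\mathcal F_{k+l-1}]=\frac1n\sum_ia_{i,l}(\bar x-x_i)+o(1),$$

$$n^2\,\mathbb E[\Delta_l^2\mid\mathcal F_{k+l-1}]=\frac1n\sum_ia_{i,l}^2\big(s_{k+l-1}^2+(x_i-\bar x)^2\big)+o(1).$$

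We now use the independence of the weights and the particles. Let $c_i$ be functions of the path $X$, bounded by $5$. Use (2.1), and apply Hoeffding's inequality conditionally on $X$ with the $\xi_i$ truncated at $\log^2n$. This shows that w.o.p.

$$\Big|\frac1n\sum_i\zeta_ic_i\Big|\le n^{-1/4},\qquad\Big|\frac1n\sum_i(\zeta_i^2-1)c_i\Big|\le n^{-1/4}.$$

Moreover, $L_k(g)$ and $L_k(g^2)$ have increments $O(1/n)$ with conditional means $O(n^{-2})$. Azuma's inequality therefore gives $\max_{l\le n}|s_{k+l}^2-s_k^2|\le n^{-1/4}$ w.o.p. Combining these estimates, w.o.p. and uniformly in $l$,

$$n^2\operatorname{Var}(M_l\mid\mathcal F_{k+l-1})=2s_k^2\big(1+e^{-2(n-l)/n}\big)+o(1).$$

Since $2\int_0^1(1+e^{-2u})\,du=v$, there are constants $\varepsilon_n\to0$ such that the total conditional variance $V$ of $(M_l)$ satisfies, w.o.p.,

$$|nV-vs_k^2|\le\varepsilon_n.\tag{2.5}$$

*Step 3: a large increment occurs.* Let $G_k\in\mathcal F_k$ be the event that $\max_i|\zeta_i|\le2\log^2n$ and that (2.5) fails with conditional probability at most $1/n$ given $\mathcal F_k$. By Markov's inequality, $G_k$ holds w.o.p.

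Fix $s>0$ and $a\in(0,1)$. On $G_k\cap\{s_k\ge s\}$ apply Lemma 2.4 conditionally to $\pm(M_l-M_0)\sqrt{n/(vs_k^2)}$, choosing the sign of the $\mathcal F_k$-measurable number $M_0-Z_k(g)$. This yields

$$\mathbb P\big(|Z_{k+n}(g)-Z_k(g)|>s\sqrt{2av}\,r_n\ \big|\ \mathcal F_k\big)\ge n^{-a-o(1)}.\tag{2.6}$$

Call the steps from $k=jn$ to $k+n$ a *sweep*. A sweep is *eligible* if $G_k\cap\{s_k\ge s\}$ occurs, and *successful* if the event in (2.6) occurs. Let $m=\lceil n^{(1+a)/2}\rceil=o(n)$. Eligibility is known at the start of a sweep. So the probability that there are $m$ eligible sweeps and that the first $m$ of them all fail is at most $(1-n^{-a-o(1)})^m$, which tends to zero.

*Step 4: comparison with the diffusion.* W.o.p., every sweep before step $k_n$ lasts $(2+o(1))/n$ on the clock $N$. On $\{\sigma_T>s\}$ there are $\eta>0$ and a subinterval of $[0,T]$ of length $\eta$ on which $\sigma(S_t)>s+\eta$. At the cost of an arbitrarily small probability, $\eta$ can be taken deterministic. By (2.4), on $F_n$ this interval contains order $n$ eligible sweeps, apart from an event of vanishing probability. By Step 3, with the same proviso, a successful sweep is then completed by time $T$.

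By (2.1), $Q_k(g)-Z_k(g)=o(r_n)$ uniformly, so $S^n(g)$ moves by at least $(s\sqrt{2av}-o(1))r_n$ over that sweep. On the other hand, by (A.1), $S(g)$ is a Lipschitz drift plus a Brownian motion run at speed at most $\sigma_T^2$. By Lévy's modulus of continuity, its increments over intervals of length $(2+o(1))/n$ in $[0,T]$ are at most $(2\sigma_T+o_P(1))r_n$. Hence, on $F_n\cap\{\sigma_T>s\}$ and outside an event of vanishing probability,

$$s\sqrt{2av}\le(2+2c)\sigma_T+o_P(1).$$

Since $2+2c<\sqrt{2v}$, we can choose $a<1$ and $\kappa>1$ with $\kappa(2+2c)<\sqrt{2av}$. Then $\mathbb P(F_n,\ s<\sigma_T\le\kappa s)\to0$ for every $s>0$. Finitely many intervals $(s,\kappa s]$ carry all but an arbitrarily small part of the law of $\sigma_T$. Thus $\mathbb P(F_n)\to0$. □

Taking $g$ Lipschitz shows that $r_n$ is also the optimal order in the bounded Lipschitz metric, which metrizes the weak topology used in [11].

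The independence required of a weight scheme cannot be replaced by the posterior property alone. In the lookdown coupling, $S_t$ given $X(N(t))$ has the posterior law for every $t$. The diffusion itself would then be an admissible approximation, with error zero.

## 3. Unbounded linear functionals

In this section $g$ is measurable with $P_0(\log(1+|g|))<\infty$, so that every $Q_k(g)$ is defined almost surely by [12].

For bounded $h\ge0$, the processes $e^{\theta t/2}S_t(h)$ and $\rho_0^{-k}L_k(h)$ are submartingales. Doob's inequality and monotone convergence give, for all measurable $h\ge0$ and $x>0$,

$$\mathbb P\Big(\sup_{t\le T+1}S_t(h)>x\Big)+\mathbb P\Big(\max_{k\le k_n}L_k(h)>x\Big)\le\frac{C\,P_0(h)}x,\tag{3.1}$$

where $C$ depends only on $\theta$ and $T$. By truncation, $S(g)$ is therefore finite and continuous when $g\in L^1(P_0)$.

**Lemma 3.1.** *Let $|f_n|\le b_n$. For every weight scheme, the lookdown coupling satisfies*

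$$\sup_{t\le T}|Z_{N(t)}(f_n)-S_t(f_n)|=O_P\Big(r_n\sqrt{P_0(f_n^2)}+r_n^2b_n\Big).$$

*Proof.* At a fixed time $t$, the difference equals $\sum_iY_i/\sum_i\xi_i$, where $Y_i=\xi_i\big(f_n(X_i(N(t)))-S_t(f_n)\big)$. Given $S_t$, the $Y_i$ are independent and centred, with absolute moments of order $q\ge2$ at most $q!\,(2b_n)^{q-2}S_t(f_n^2)$. Bernstein's inequality [2, Theorem 2.10] gives

$$\Big|\sum_iY_i\Big|\le C\Big(\sqrt{nS_t(f_n^2)\log n}+b_n\log n\Big)$$

outside an event of probability $2n^{-6}$. Apply this at all multiples of $n^{-5}$ in $[0,T+1]$, and bound $S_t(f_n^2)$ by (3.1).

With probability $1-O(1/n)$, the first $k_n+1$ holding times of $N$ all exceed $n^{-5}$. Every $t\le T$ is then within $n^{-5}$ of a grid point $t'$ with $N(t')=N(t)$. By Lemma 2.2, $|S_t(f_n)-S_{t'}(f_n)|=O_P(b_nn^{-3/2})$ uniformly. □

We next show that no scheme can go beyond integrable functions, even through cancellation between the two tails.

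**Proposition 3.2.** *If $P_0(g^+)=\infty$, then for every weight scheme $\sup_{t\le T}S^n_t(g)\to\infty$ in probability.*

*Proof.* Let $f=g^+\wedge R$ and $\tau=\inf\{t:S_t(f)\ge K\}\wedge T$. Optional stopping in (A.1) gives $K\ge\frac\theta2(P_0(f)-K)\,\mathbb E\tau$. Hence $\max_{t\le T}S_t(f)\to\infty$ in probability as $R\to\infty$.

For fixed $R$, let $k^*$ be the first maximizer of $L_k(f)$ over $k\le N(T)$. By (2.3) and Theorem 2.3, $Q_{k^*}(f)$ converges in distribution to $\max_{t\le T}S_t(f)$. Since $Q_{k^*}(g)\ge Q_{k^*}(f)-Q_{k^*}(g^-)$, it suffices to show that $Q_{k^*}(g^-)$ is tight uniformly in $n$ and $R$.

Let $B=\{g<0\}$ and assume $P_0(B)>0$, as otherwise there is nothing to prove. Obtain $\tilde X$ from $X$ by replacing every value in $B$ by a star. By (1.1), $\tilde X$ is itself a Markov chain. We can generate it first, together with the selected sites, and then fill in the starred values. Initially these form a Pólya sequence with parameter $\theta P_0(\cdot\cap B)$. Each step removes the old value at the selected site and, if the new symbol is a star, draws its value from the predictive law of that urn. Both operations preserve Pólya laws. So, given $(\tilde X,N)$, the starred coordinates at any step form such a Pólya sequence.

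The index $k^*$ is a function of $(\tilde X,N)$, and given $(X,N)$ the triple with index $k^*$ has law (1.3). The normalized restriction of $Q_{k^*}$ to $B$ is therefore a posterior draw given a Pólya sequence, and has law $\mathscr D(\cdot|\theta P_0(\cdot\cap B))$. This law depends on neither $n$ nor $R$. Under it the integral of $g^-$ is finite almost surely by [12], and this integral dominates $Q_{k^*}(g^-)$. □

**Theorem 3.3.** *Let $g\in L^1(P_0)$, $1\le p<2$ and $\delta_n=n^{1/p-1}$. Consider the property that some sequence of couplings satisfies*

$$\sup_{t\le T}|S^n_t(g)-S_t(g)|=o_P(\delta_n).\tag{3.2}$$

*(a) For Scheme I, it holds if and only if $(u\log u)^p\bar F(u)\to0$ as $u\to\infty$.*

*(b) For Scheme II, it holds if and only if $u^{2p}\bar F(u)\to0$. This condition is sufficient for every weight scheme.*

*(c) For Scheme III and $p=1$, it always holds.*

*In each of the affirmative cases the lookdown coupling satisfies (3.2).*

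*Proof. Sufficiency in (a).* For $\varepsilon>0$ put $b_n=\varepsilon n^{1/p}/\log n$ and $f_n=g1_{\{|g|\le b_n\}}$. Since $(b_n\log b_n)^p$ has order $n$, the hypothesis gives $n\bar F(b_n)\to0$. Integrating the tail bound gives $P_0(f_n^2)=o(b_n^2/n)$ and, if $p>1$, $P_0(|g-f_n|)=o(b_n/n)$. If $p=1$, integrability gives $P_0(|g-f_n|)\to0$. In all cases

$$n\bar F(b_n)\to0,\qquad r_n^2P_0(f_n^2)=o(\delta_n^2),\qquad P_0(|g-f_n|)=o(\delta_n).$$

These relations persist if $\varepsilon=\varepsilon_n\to0$ slowly enough, and then also $r_n^2b_n=o(\delta_n)$.

Each value taken by a particle is an initial value or a fresh draw from $P_0$. So the probability that some particle has $|g|>b_n$ by step $k_n$ is at most

$$\Big(n+\frac{\theta k_n}{\theta+n-1}\Big)\bar F(b_n)\to0.$$

Lemma 3.1, and (3.1) applied to $|g-f_n|$, now show that for every scheme

$$\sup_{t\le T}|Z_{N(t)}(g)-S_t(g)|=o_P(\delta_n).$$

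We have $Q_k(g)-Z_k(g)=(1-\alpha_k)(H_k(g)-Z_k(g))$. In view of (2.1), it remains to check that

$$\max_{k\le k_n}(1-\alpha_k)H_k(|g|)=o_P(\delta_n).\tag{3.3}$$

For Scheme I the left side is $O_P(1/n)$, which is enough.

*Sufficiency in (b).* The hypothesis implies that of (a), so again only (3.3) is needed. Let $\Gamma$ be a gamma random measure with shape $\theta P_0$, and $\gamma$ an independent Gamma$(n)$ variable. Then $(1-\alpha_k)H_k$ has the law of $\Gamma/(\gamma+\Gamma(E))$, so

$$\mathbb P\big((1-\alpha_k)H_k(|g|)>\varepsilon\delta_n\big)\le\mathbb P(\gamma<n/2)+\mathbb P\big(\Gamma(|g|)>\varepsilon n^{1/p}/2\big).\tag{3.4}$$

The variable $\Gamma(|g|)$ has mean $\mu=\theta P_0(|g|)$. It is the sum of the points of a Poisson process whose expected number of points above $y$ is

$$\theta\int_0^\infty\bar F(y/z)\,z^{-1}e^{-z}\,dz=o(y^{-2p}),$$

by dominated convergence. Following the Fuk–Nagaev truncation, let $\Sigma$ be the sum of the points not exceeding $y>1$. With $s=y^{-1}\log y$, convexity gives $\mathbb Ee^{s\Sigma}\le\exp\{\mu(e^{sy}-1)/y\}\le e^\mu$. Hence $\mathbb P(\Sigma>5y)\le e^\mu y^{-5}$, and so $\mathbb P(\Gamma(|g|)>5y)=o(y^{-2p})$. The right side of (3.4) is thus $o(n^{-2})$, and a union bound proves (3.3) for every scheme.

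*Necessity in (a).* Since $S(g)$ is continuous, (3.2) implies

$$\max_{1\le k\le N(T)}|Q_k(g)-Q_{k-1}(g)|=o_P(\delta_n).\tag{3.5}$$

We derive both tail conditions from (3.5) alone. Put $m_n=\lfloor Tn^2/4\rfloor$, so that $m_n+n\le N(T)$ w.o.p.

Suppose that the condition in (a) fails, and put $u_n=n^{1/p}/\log n$. By monotonicity of $\bar F$, the quantity $n\bar F(u_n)$ is bounded away from zero along a subsequence, to which we restrict. Each step independently produces a fresh draw with $|g|>u_n$ with probability $\theta\bar F(u_n)/(\theta+n-1)$. So, with probability bounded away from zero, such a draw occurs at a step $k_0\le m_n$, at a site $i$ that is not selected during the next $n$ steps. By (3.1) with $h=1_{\{|g|>u_n/2\}}$, with probability tending to one there is also, at every step up to $k_n$, a site with $|g|\le u_n/2$.

Condition on a path $X$ with these two properties, and on $(\alpha,H)$ with $\alpha\ge1/2$. For $k_0<k\le k_0+n$ choose $i'$ with $|g(X_{i'}(k))|\le u_n/2$. Independently of the earlier weights, for large $n$,

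$$\mathbb P\Big(W_i(k)+W_{i'}(k)\ge\frac{\log n}{2n}\Big)\ge\Big(1-\frac{\log n}{2n}\Big)^{n-1}\ge n^{-2/3}.$$

Given this sum and the other weights, $W_i(k)$ is uniform between zero and the sum. On the displayed event, $Q_k(g)$ is therefore conditionally uniform on an interval of length at least

$$\frac12\cdot\frac{u_n}2\cdot\frac{\log n}{2n}=\frac{\delta_n}8.$$

So each of these $n$ steps produces a jump of size at least $\delta_n/32$ with conditional probability at least $n^{-2/3}/2$. One of them does so with conditional probability tending to one, contradicting (3.5).

*Necessity in (b).* By Sethuraman [17], we can write $H_k=\beta\delta_Y+(1-\beta)H'$, where $\beta\sim\mathrm{Beta}(1,\theta)$, $Y\sim P_0$ and $H'\sim\mathscr D(\cdot|\theta P_0)$ are independent. Then $Q_k(g)-Q_{k-1}(g)$ is $(1-\alpha_k)\beta g(Y)$ plus a term that does not involve $Y$. The event $(1-\alpha_k)\beta\ge1/n$ has probability bounded away from zero. Distinguishing $|z|\le2x$ from $|z|>2x$, we have for large $x$

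$$\inf_zP_0(|g-z|>x)\ge\min\{\bar F(3x),1-\bar F(x)\}=\bar F(3x).$$

Take $x=n^{1/p}/3$. Given the past, each step produces a jump larger than $\delta_n/3$ with probability at least a constant times $\bar F(n^{1/p})$. Hence (3.5) forces $m_n\bar F(n^{1/p})\to0$, which is equivalent to $u^{2p}\bar F(u)\to0$.

*Proof of (c).* It suffices to show that, for integrable $h\ge0$ and $x>0$,

$$\limsup_n\mathbb P\Big(\max_{k\le k_n}Q_k(h)>x\Big)\le\frac{C\,P_0(h)}x,\tag{3.6}$$

with $C$ depending only on $\theta$ and $T$. Indeed, we can then apply Theorem 2.3 to $g1_{\{|g|\le R\}}$, apply (3.1) and (3.6) to $|g|1_{\{|g|>R\}}$, and let $R\to\infty$.

Scheme III uses $O(n)$ triples up to step $k_n$, and $\Gamma(h)$ is integrable. By (3.4), $\max_k(1-\alpha_k)H_k(h)\to0$ in probability.

To bound $Z_k(h)$, let $\xi_1,\dots,\xi_n$ represent the weights drawn at step $jn$, and include these variables in $\mathcal F_0$. For $jn\le k\le k':=jn+n$ put

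$$U_k=\frac1n\sum_i\xi_ih(X_i(k)),\qquad Y_j=\big(U_{k'}-2L_{k'}(h)\big)^+.$$

W.o.p. $Z_k(h)\le2U_k$ for $jn\le k<k'$. A given site avoids selection between $k$ and $k'$ with probability at least $1/4$, so $\mathbb E[U_{k'}\mid\mathcal F_k]\ge U_k/4$. Also $\mathbb E[L_{k'}(h)\mid\mathcal F_k]\le L_k(h)+P_0(h)$. Therefore

$$U_k\le4\,\mathbb E[Y_j\mid\mathcal F_k]+8L_k(h)+8P_0(h).\tag{3.7}$$

Group the coordinates of $X(k')\sim\mathcal M_n$ by value. Given the groups, the values are independent with law $P_0$. By the Ewens sampling formula, the expected number of groups of size $m$ is

$$\frac\theta m\prod_{i=0}^{m-1}\frac{n-i}{n-i-1+\theta}.$$

This is at most $2\theta$ for $m\le n/2$, and there is at most one larger group. With $\gamma_m\sim\mathrm{Gamma}(m)$, subadditivity of the positive part gives

$$\mathbb EY_j\le\frac{(2\theta+1)P_0(h)}n\sum_{m\ge1}\mathbb E(\gamma_m-2m)^+\le\frac{C\,P_0(h)}n,$$

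because $\mathbb E(\gamma_m-2m)^+\le2\,\mathbb Ee^{(\gamma_m-2m)/2}=2(2/e)^m$. Apply Doob's inequality to the first term of (3.7) and sum over the $O(n)$ sweeps. Together with (3.1), this proves (3.6). □

**Corollary 3.4.** *For each of Schemes I, II and III, the process $S^n(g)$ converges in distribution in $D_{\mathbb R}[0,\infty)$ to a continuous process if and only if the condition in the table of Section 1 holds. The limit is then $S(g)$. For an arbitrary weight scheme, $u^2\bar F(u)\to0$ is sufficient and $g\in L^1(P_0)$ is necessary.*

*Proof.* Each of the conditions includes or implies integrability, so sufficiency is Theorem 3.3 with $p=1$. Conversely, convergence to a continuous process makes $\sup_{t\le T}|S^n_t(g)|$ tight. Proposition 3.2, applied to $g$ and $-g$, then gives integrability. Such convergence also implies (3.5) with $p=1$, from which the tail conditions were derived. □

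The extra condition for Scheme I is a real restriction. Take $E=\mathbb R$, $g(x)=x$ and $u_j=e^{j^2}$, and let $P_0$ have density proportional to

$$\sum_{j\ge1}\frac{1_{[u_j,u_j+1]}}{u_j\log u_j}.$$

Then $P_0$ has a finite mean, but $u_j\log u_j\,\bar F(u_j)$ stays bounded away from zero. The mean of the diffusion is continuous, yet the mean of the chain of [11] does not converge to it in $D_{\mathbb R}[0,\infty)$. Under Scheme III it does. If $P_0$ is Student's law with $\nu$ degrees of freedom, the mean has a continuous limit for $\nu>1$ under Schemes I and III, but only for $\nu>2$ under Scheme II.

The same conditions decide whether the weak topology can be replaced by a Wasserstein distance $\mathcal W_q$.

**Corollary 3.5.** *Let $q\ge1$ and $x_0\in E$, and suppose that $g=d(x_0,\cdot)^q$ is $P_0$-integrable. For each of the three schemes, there are couplings with $\sup_{t\le T}\mathcal W_q(S^n_t,S_t)\to0$ in probability if and only if $g$ satisfies the condition in the table.*

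*Proof.* Let $h=(g-R)^+$. Leaving the common mass of $\mu$ and $\nu$ in place gives

$$\mathcal W_q(\mu,\nu)^q\le2^{q-1}\int g\,d|\mu-\nu|\le2^{q-1}\big(2R\|\mu-\nu\|+\mu(h)+\nu(h)\big).$$

For sufficiency, use Theorem 2.3 on the first term, and Theorem 3.3 and (3.1) on the other two. Then let $R\to\infty$. Necessity follows from Theorem 3.3 and the inequality $|\mu(g)^{1/q}-\nu(g)^{1/q}|\le\mathcal W_q(\mu,\nu)$. □

## Appendix: Background on the diffusion and the lookdown coupling

The stationary neutral diffusion is the weakly continuous Markov process with $S_0\sim\mathscr D(\cdot|\theta P_0)$ such that, for bounded measurable $f$,

$$S_t(f)-S_0(f)-\frac\theta2\int_0^t\big(P_0(f)-S_u(f)\big)\,du\tag{A.1}$$

is a continuous martingale with quadratic variation $\int_0^t\big(S_u(f^2)-S_u(f)^2\big)\,du$. See Ethier and Kurtz [8] and Shiga [18].

Ethier and Griffiths [7] showed that its transition function from $\mu$ is

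$$\sum_{m\ge0}\mathbb P(D_t=m)\int_{E^m}\mathscr D\Big(\cdot\,\Big|\,\theta P_0+\sum_{i=1}^m\delta_{x_i}\Big)\,\mu^{\otimes m}(dx),\tag{A.2}$$

where $D$ starts from infinity and jumps from $m$ to $m-1$ at rate $\lambda_m=m(\theta+m-1)/2$.

The process $X(N(t))$ is the Moran model in which each site copies each other site at rate $1/2$ and mutates according to $P_0$ at rate $\theta/2$. Donnelly and Kurtz [5, Section 2] (see also [6]) construct an infinite particle system jointly with $S$. Started from an infinite sample from $S_0$, it has two properties:

1. For each $t$, given $S_t$, the particles are independent with law $S_t$.
2. The empirical measure process of the first $n$ particles has the law of $(L_{N(t)})_{t\ge0}$.

To obtain the lookdown coupling, identify these two empirical measure processes, and take $(X,N)$ and $S$ conditionally independent given their common path. A fixed permutation of the sites preserves the law of $(X,N)$ and leaves that path unchanged, so it preserves the law of $(X,N,S)$. Given $S_t$, the vector $X(N(t))$ is thus exchangeable, and its empirical measure is distributed as that of an independent sample from $S_t$. Hence it is such a sample. Finally, adjoin the weight scheme independently.
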